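\documentclass[11pt]{article}
\usepackage[hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\F{\mathscr F}
\def\T{\mathcal T}
\def\Ind{\boldsymbol 1}
\def\eps{\varepsilon}
\def\Gh{\widehat G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Vis}{Vis}

\title{The query hardness threshold of a Gaussian landscape\\ is attained on a tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Addario-Berry and Maillard found the level above which searching the continuous random energy model (CREM) takes exponentially many queries. They asked in which other models a tree structure determines this threshold. We show that, when queries are counted and computation is free, a tree determines it in every Gaussian model.

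Consider any Gaussian process with at most $2^N$ states and variances at most $N$. For every $\delta>0$ and large $N$ there is a deterministic tree of nested partitions of the states, of height at most $\lceil 3/\delta\rceil$, with the following property. A single descent of the tree, evaluating the process at no more than $2^{\delta N}$ states per level, comes within $\delta N$ of the expected value found by any algorithm making $2^{\gamma N}$ adaptive linear measurements. Here $\gamma>0$ depends only on $\delta$.

For translation-invariant processes on $\{0,1\}^N$, we use the polynomial Freiman--Ruzsa theorem to express the threshold as a maximum over trees of cosets. Under a further low-rank condition on the spectral measure, we obtain explicit formulas for both the threshold and the ground state energy. This condition holds for the CREM and for nonhierarchical random energy models, but not for $p$-spin models.
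\end{abstract}

\section{Introduction}

Let $g$ be a standard Gaussian vector in $\R^d$, where $d$ is arbitrary. A \emph{landscape of size $N$} is a process
\[
X(x)=m(x)+\sqrt N\,\ip g{r_x},\qquad x\in D,
\]
where $D$ is a nonempty set of at most $2^N$ \emph{states}, $m:D\to\R$ is deterministic, and the $r_x$ are deterministic vectors with $|r_x|\le1$. Every Gaussian process with at most $2^N$ states and variances at most $N$ can be written in this way.

One example is the continuous random energy model (CREM) of Bovier and Kurkova \cite{BoKu}. Its states are the leaves of a binary tree of depth $N$, and two leaves whose ancestral lines separate at depth $tN$ have covariance $N\int_0^ta(s)\,ds$. For Riemann-integrable $a$, Addario-Berry and Maillard \cite{ABM} proved that a greedy descent of the tree approaches the value $N\sqrt{2\log2}\int_0^1\sqrt{a(t)}\,dt$, and that exceeding this value by $\eps N$ takes exponentially many queries. Both halves of their proof use the tree that comes with the model. They asked for which models one can describe the algorithmic threshold by means of a tree that has first to be discovered \cite[Section~1.2]{ABM}. We give such a description for every landscape.

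An \emph{algorithm with $Q$ queries} knows $D$, $m$ and $(r_x)$, and has a random seed independent of $g$. For $i=1,\ldots,Q$ it chooses $u_i\in\R^d$, as a measurable function of the seed and the earlier answers, and is told $\ip g{u_i}$. It then outputs a state $\hat x$. We call $u_i=r_x$ a \emph{point query}, since it reveals $X(x)$. General queries give access to much more, for instance to Fourier coefficients or to the average of $X$ over any set. Write $\opt_Q(X)$ for the supremum of $\E X(\hat x)$ over algorithms with at most $Q$ queries.

We compare these algorithms with a very restricted class. For a subspace $L\subset\R^d$ with orthogonal projection $\Pi_L$, the process $X$ conditioned on $\Pi_Lg$ is again a landscape. We denote it by $X^L$; its data are
\[
m^L(x)=m(x)+\sqrt N\,\ip{\Pi_Lg}{r_x},\qquad r^L_x=r_x-\Pi_Lr_x .
\]
Its mean is random, but its vectors are not. A \emph{search tree} $\T$ on $D$ is defined recursively. Either $D$ is a single state and $\T$ is a leaf, or $\T$ consists of a set $S\subset D$ of \emph{probes}, a partition $\mathcal P$ of $D$, and a search tree $\T_C$ on each cell $C\in\mathcal P$. The \emph{value} of a leaf $\{x\}$ is $m(x)$, and otherwise
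\begin{equation}\label{eq:val}
\val(X,\T)=\E\max_{C\in\mathcal P}\ \val\big(X^L|_C,\T_C\big),\qquad L=\operatorname{span}\{r_y:y\in S\}.
\end{equation}
The \emph{descent} of $\T$ evaluates $X$ at the probes, moves to a cell attaining the maximum in \eqref{eq:val}, and repeats until it reaches a leaf. The tree is fixed before any query is made, and the descent never looks outside its current cell.

\begin{theorem}\label{th:main}
For every $\delta\in(0,1)$ there exist $\gamma>0$ and $N_0$ with the following property. Let $K=\lceil3/\delta\rceil$. Every landscape $X$ of size $N\ge N_0$ has a search tree $\T$, of height at most $K$ and with at most $2^{\delta N}$ probes per node, such that the following holds with $v=\val(X,\T)$.
\begin{enumerate}
\item The descent of $\T$ makes at most $K2^{\delta N}$ point queries, and its output satisfies $\E X(\hat x)=v$ and $\Var X(\hat x)\le(K+1)N$.
\item The output of any algorithm with at most $2^{\gamma N}$ queries satisfies
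\begin{equation}\label{eq:hard}
\E X(\hat x)\le v+\delta N\qquad\text{and}\qquad\P\big(X(\hat x)\ge v+\delta N\big)\le2^{-\gamma N}.
\end{equation}
\end{enumerate}
\end{theorem}

For a sequence of centred landscapes $X_N$ of size $N$, define the \emph{hardness threshold}
\[
x_*=\lim_{\gamma\downarrow0}\ \limsup_{N\to\infty}\frac1N\opt_{2^{\gamma N}}(X_N).
\]
Let $v_\delta(X)$ be the largest value of a search tree of height at most $\lceil3/\delta\rceil$ with at most $2^{\delta N}$ probes per node. For large $N$ the theorem places $v_\delta$ between $\opt_{2^{\gamma N}}-\delta N$ and $\opt_{2^{2\delta N}}$. Hence
\begin{equation}\label{eq:threshold}
x_*=\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\frac1Nv_\delta(X_N).
\end{equation}
If $c>x_*$, then for some $\gamma>0$ every algorithm with $2^{\gamma N}$ queries has exponentially small probability of reaching $cN$. If $c<x_*$, then for every $\delta>0$ a descent with at most $2^{\delta N}$ queries reaches $cN$ with probability tending to one along a subsequence. (A subsequence is needed because nothing relates the $X_N$ to one another.) In particular, \emph{the threshold is not raised by backtracking, by an unbounded number of rounds of adaptivity, or by allowing linear measurements in place of point queries.} For the CREM, $x_*$ is therefore the threshold of \cite{ABM}.

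\subsection{Discussion - how to compute $x_*$}\label{sec:compute}

For translation-invariant landscapes on the hypercube we can say which trees to use. Let $G=\mathbb F_2^N$, and let $\Gh\cong\mathbb F_2^N$ be its space of \emph{frequencies}, with $\chi(x)=(-1)^{\chi\cdot x}$. For a measure $\lambda$ on $\Gh$, write $\hat\lambda(x)=\sum_\chi\lambda(\chi)\chi(x)$. A \emph{stationary landscape} is a centred Gaussian process on $G$ with covariance $N\hat\mu(x+y)$, where the \emph{spectral measure} $\mu$ is a probability measure. Every translation-invariant covariance with variance $N$ has this form. For $S\subset\Gh$ set
\[
X^S(x)=\sqrt N\sum_{\chi\in S}\sqrt{\mu(\chi)}\,g_\chi\,\chi(x),
\]
with independent standard Gaussians $g_\chi$, so that $X=X^{\Gh}$.

A chain of subspaces $\mathbf V=(\{0\}=V_0\subset V_1\subset\cdots\subset V_K=\Gh)$ defines a tree whose nodes at depth $k$ are the cosets of the annihilator $V_k^\perp\subset G$. For a subspace $V$, let $\Vis_\delta(V)$ be the union of the cosets of $V$ whose $\mu$-mass exceeds $2^{-\delta N}$. These are the frequencies that are \emph{visible} from a coset of $V^\perp$. The set $\Vis_\delta(V)$ increases with $V$. Put $S_1=\Vis_\delta(V_0)$ and $S_k=\Vis_\delta(V_{k-1})\setminus\Vis_\delta(V_{k-2})$ for $k\ge 2$, and define
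\begin{equation}\label{eq:F}
F_\delta(\mathbf V)=\E_1\max_{D_1}\ \E_2\max_{D_2\subset D_1}\cdots\ \E_K\max_{D_K\subset D_{K-1}}\ \sum_{k=1}^KX^{S_k}(x).
\end{equation}
Here $D_k$ runs over cosets of $V_k^\perp$, $D_K=\{x\}$, and $\E_k$ integrates over $(g_\chi)_{\chi\in S_k}$.

\begin{theorem}\label{th:stationary}
For every $\delta\in(0,1)$ there exist $\gamma>0$ and $N_0$ such that the following holds for every stationary landscape of size $N\ge N_0$. Let $K=\lceil3/\delta\rceil$ and $v=\max_{\mathbf V}F_\delta(\mathbf V)$.
\begin{enumerate}
\item Some algorithm with at most $K2^{\delta N}$ queries has $\E X(\hat x)=v$ and $\Var X(\hat x)\le(K+1)N$.
\item Every algorithm with at most $2^{\gamma N}$ queries satisfies \eqref{eq:hard}.
\end{enumerate}
\end{theorem}

An elementary expression for \eqref{eq:F} cannot be expected in general. In a pure $p$-spin model with $p$ fixed, all frequencies of positive mass are visible from the start, and \eqref{eq:F} is the ground state energy. There is such an expression when the visible frequencies have low rank. Call a sequence $(\mu_N)$ of spectral measures \emph{tame} if for every $\eps>0$ there is $\delta>0$ such that, for all large $N$:
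\begin{quote}
whenever $S$ is a union of at most $2^{\delta N}$ cosets of a subspace $V$, there is a subspace $E$ with $\dim E\le\eps N$ and $\mu_N(S\setminus(V+E))\le\eps$.
\end{quote}
For subspaces $V\subsetneq V'$, define the \emph{length} and the \emph{slope} of the step from $V$ to $V'$ by
\[
t(V,V')=\frac{\dim V'-\dim V}N,\qquad a(V,V')=\frac{\mu(V'\setminus V)}{t(V,V')}.
\]
The step is \emph{balanced} if $a(V,W)\le a(V,V')$ for all subspaces $V\subsetneq W\subset V'$. Steps of dimension one are always balanced. Let
\[
\Phi_\delta(\mu)=\max\sum_kt(V_{k-1},V_k)\sqrt{a(V_{k-1},V_k)},
\]
where the maximum is over chains from $\{0\}$ to $\Gh$ whose steps are balanced and have length at most $\delta$. The number of steps is unrestricted.

\begin{theorem}\label{th:tame}
Let $X_N$ be stationary landscapes whose spectral measures form a tame sequence. Then
\[
\frac1N\,\E\max_xX_N(x)=\sqrt{2\log2}\ \Phi_1(\mu_N)+o(1)
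\qquad\text{and}\qquad
x_*=\sqrt{2\log2}\ \lim_{\delta\downarrow0}\limsup_{N\to\infty}\Phi_\delta(\mu_N).
\]
\end{theorem}

The sums defining $\Phi_\delta$ play the part of Riemann sums for $\int\sqrt a$. Thus the formula of \cite{ABM} persists once it is maximized over the trees hidden in $\mu$. The ground state may use balanced steps of any length, while an algorithm may use only short ones. The proof also shows that $x_*$ is approached by the block-greedy algorithm of \cite{ABM}, run on coset averages along the best chain.

Appendix~\ref{sec:app} verifies tameness for the CREM, for normalized sums of boundedly many CREMs on different coset trees, and for the nonhierarchical models of \cite{BK}. It also evaluates the formula for the NK model with adjacent windows of length $\alpha N$, where $x_*=(1-\alpha)\sqrt{2\log2}$. Tameness cannot be dropped: if $\mu$ is uniform on a basis, then $\Phi_\delta=1$ but $x_*=\sqrt{2/\pi}$.

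\subsection{Discussion - trees, algorithms, and earlier work}

Search on a given random tree has been studied in detail. Pemantle \cite{Pem} bounded the cost of near-optimal paths in the homogeneous case. After \cite{ABM}, Legrand and Maillard \cite{LM} analysed beam search near the CREM threshold, and Ho \cite{Ho} and Lee and Wu \cite{LW} studied sampling from the CREM Gibbs measure. For mixed $p$-spin models, the algorithms of \cite{Sub,Mon,EMS} reach thresholds of a similar form. Huang and Sellke \cite{HS} used ultrametric families of solutions to prove matching hardness for Lipschitz algorithms in even models.

Trees also appear in the statics of models that have none built in. Examples are Panchenko's ultrametricity theorem \cite{Pan} and Talagrand's theorem \cite{Tal} that trees determine the expected maximum of any Gaussian process up to a constant factor. Theorem~\ref{th:main} is a statement of this kind about the values that can be found. The closest predecessor of the ground state formula in Theorem~\ref{th:tame} is due to Bolthausen and Kistler \cite{BK}. They showed that a nonhierarchical model with a fixed number of blocks has the free energy of a suitable hierarchical one, and our second moment argument follows theirs in spirit. The ground state of the NK model was found by Chen and Tang \cite{CT}.

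Our results have two limitations. First, they count queries and not time. We do not claim that the tree, or the maximizer in \eqref{eq:val}, can be computed efficiently. In particular we say nothing about the computational hardness of $p$-spin models, whose disorder can be read with polynomially many queries. Second, the results concern the exponential scale. The descent uses more queries than the algorithms it matches, although both exponents tend to zero with $\delta$.

The proof of Theorem~\ref{th:main} has two ingredients. After conditioning on the probes, each state is correlated with only an exponentially small fraction of the others. Correlation is not a transitive relation, but we show that it is covered by few equivalence relations with small classes (Lemma~\ref{lem:partition}). We also show that an algorithm which learns anything about its eventual output has, just before doing so, confined that output to a short list of these classes. It may then as well commit to one of them at the outset (Lemma~\ref{lem:commit}).

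Several devices are borrowed. Conditioning on a few variables to reduce average correlation appears in \cite{BRS}. Repeatedly squaring a correlation threshold, and pulling the conclusion back, is the method of Ben-Sasson, Lovett and Ron-Zewi \cite{BLR} for approximate duality. Lemma~\ref{lem:spectrum} is a variant of their argument for measures, and Lemma~\ref{lem:partition} carries the idea to a setting without a group, using correlated sampling \cite{KT,Hol}. Summing over a few decisive times is reminiscent of the construction of experts in \cite{BPS}. The decomposition in Lemma~\ref{lem:cosets} is an affine form of the density-restoring partition of \cite{GPW}, and the extremal chain in Section~\ref{sec:tame} is a Harder--Narasimhan filtration \cite{HN}.

\medskip
\noindent{\bf Overview.}
Section~\ref{sec:descent} treats the algorithmic halves of Theorems~\ref{th:main} and~\ref{th:stationary}. Their hardness halves are proved in Sections~\ref{sec:hardness} and~\ref{sec:stationary}, and Theorem~\ref{th:tame} in Section~\ref{sec:tame}. Section~\ref{sec:open} lists open questions, and Appendix~\ref{sec:app} contains the examples.

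\section{Performance of the descent}\label{sec:descent}

We use Gaussian concentration in the following form \cite[Chapters 3 and 5]{BLM}. If $F$ is a $\sqrt N$-Lipschitz function of $g$, then
\begin{equation}\label{eq:conc}
\Var F\le N\qquad\text{and}\qquad\E e^{\theta F}\le e^{\theta\E F+\theta^2N/2}\quad(\theta>0).
\end{equation}
Consequently $\P(F\ge\E F+u)\le e^{-u^2/(2N)}$ for $u\ge0$, and the expected maximum of $n$ such functions exceeds their largest mean by at most $\sqrt{2N\log n}$.

The recursion \eqref{eq:val} also makes sense when each internal node carries an arbitrary deterministic subspace $L$ in place of the span of its probes. We allow such trees in the proofs. By induction on the height, $\val(X,\T)$ is $1$-Lipschitz in $m$ for the supremum norm. The maximum in \eqref{eq:val} is therefore a $\sqrt N$-Lipschitz function of $g$.

\begin{proof}[Proof of the first parts of Theorems~\ref{th:main} and~\ref{th:stationary}]
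Consider the descent of any search tree of height at most $K$. Let $M_k$ be the value, for the conditioned landscape, of the subtree reached after $k$ moves, the descent staying put once it is at a leaf. Then $M_0=\val(X,\T)$, and $M_0,\ldots,M_K,X(\hat x)$ is a martingale. By \eqref{eq:conc}, each of its $K+1$ increments has variance at most $N$. This proves the first part of Theorem~\ref{th:main}.

In the stationary case, take the coset tree of $\mathbf V$ and let its nodes at depth $k-1$ reveal $(g_\chi)_{\chi\in S_k}$. This tree has value $F_\delta(\mathbf V)$, and the same martingale argument applies. The choices of the descent depend on these variables only through the restriction of $X^{S_k}$ to $D_{k-1}$. Two frequencies in the same coset of $V_{k-1}$ agree on $D_{k-1}$ up to a constant sign, and $S_k$ meets at most $2^{\delta N}$ such cosets. One query for each coset therefore reveals the restriction.
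\end{proof}

\section{Exponential hardness above the best tree}\label{sec:hardness}

Given vectors $(r_x)_{x\in D}$, call a pair $(z,x)$ \emph{$\eta$-correlated} if $\ip{r_z}{r_x}\ge\eta$, and set
\[
\Gamma_\eta(z)=\{x\in D:\ip{r_z}{r_x}\ge\eta\}.
\]
For an integer $Q\ge1$ and $\theta\in(0,1]$, let $Z(X)$ be the supremum of $\E e^{\theta X(\hat x)}$ over algorithms with $Q$ queries. The first lemma bounds the cost of committing to a subset of the states before any query is made.

\begin{lemma}\label{lem:commit}
Let $0<\eta\le1/(2Q^2N)$. Let $\mathcal C$ be a cover of $D$ by nonempty subsets, such that each $\Gamma_\eta(z)$ is covered by $M\ge1$ members of $\mathcal C$. Then
\[
Z(X)\le\frac{12QM}\eta\,\max_{C\in\mathcal C}Z(X|_C).
\]
\end{lemma}

The second lemma supplies such covers. It is deterministic.

\begin{lemma}\label{lem:partition}
Let $\delta,\rho\in(0,1)$. For all sufficiently small $\sigma>0$, and then all sufficiently large $N$, the following holds with $\eta=2^{-\sigma N}$ and $M=\lfloor2^{\rho N}\rfloor$. For any vectors $(r_x)_{x\in D}$ in the unit ball with $|D|\le2^N$, there are a set $S\subset D$ with $|S|\le2^{\delta N}$ and $M$ partitions of $D$ such that:
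\begin{enumerate}
\item every cell has size at most $\max(1,2^{-\delta N/3}|D|)$;
\item for the vectors $r^L_x$, where $L=\operatorname{span}\{r_y:y\in S\}$, every set $\Gamma_\eta(z)$ is covered by $M$ of the cells.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Section~\ref{sec:proofs}. We first explain how to iterate them. Given $\delta$, set
\begin{equation}\label{eq:param}
K=\lceil3/\delta\rceil,\qquad\theta=\frac\delta{2(K+1)},\qquad\rho=\frac{\theta\delta}{16K},\qquad M=\lfloor2^{\rho N}\rfloor,\qquad\eta=2^{-\sigma N},
\end{equation}
where $\sigma\in(0,\rho]$. A \emph{splitting} of $(D,r)$ is a subspace $L$ together with partitions $\mathcal P_1,\ldots,\mathcal P_M$ of $D$, such that each $\Gamma_\eta(z)$, formed with the vectors $r^L$, is covered by $M$ of their cells.

Choose a splitting of $(D,r)$, then a splitting of $(C,r^L|_C)$ for each cell $C$ of each partition, and so on for $K$ generations. If all cells of the last generation are singletons, we call these choices a \emph{scheme}. A scheme does not involve the mean $m$. Each word $\omega\in\{1,\ldots,M\}^K$ selects from it a tree $\T_\omega$, in which all nodes at depth $k-1$ use their partition number $\omega_k$.

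\begin{proposition}\label{prop:scheme}
Let $\gamma=\sigma/3$, and let $N$ be large in terms of $\delta$ and $\sigma$. For any landscape $X$ and any scheme, every algorithm with at most $2^{\gamma N}$ queries satisfies \eqref{eq:hard} with $v=\max_\omega\val(X,\T_\omega)$.
\end{proposition}

\begin{proof}
Let $Q=\lfloor2^{\gamma N}\rfloor$, so that $\eta\le1/(2Q^2N)$ for large $N$. Write $\Lambda=12QM/\eta$. We claim that for a scheme with $k$ generations, and for every mean $m$,
\begin{equation}\label{eq:induction}
Z(X)\le\Lambda^ke^{(k+1)\theta^2N/2}\sum_{\omega\in\{1,\ldots,M\}^k}e^{\theta\val(X,\T_\omega)}.
\end{equation}
For $k=0$ there is one state and the claim is clear. Let $k\ge1$ and write $\omega=(j,\omega')$. Conditionally on $\Pi_Lg$, a query $u$ can be answered by querying $u-\Pi_Lu$, so an algorithm for $X$ becomes one for $X^L$. Hence $Z(X)\le\E Z(X^L)$. Apply Lemma~\ref{lem:commit} to $X^L$, and the induction hypothesis to each $X^L|_C$. This gives
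\[
Z(X)\le\Lambda^ke^{k\theta^2N/2}\sum_{j,\omega'}\E\exp\Big(\theta\max_{C\in\mathcal P_j}\val\big(X^L|_C,\T_{C,\omega'}\big)\Big),
\]
where $\T_{C,\omega'}$ is the tree that $\omega'$ selects below $C$. These trees are deterministic. The maximum is therefore $\sqrt N$-Lipschitz in $g$, and its mean is $\val(X,\T_\omega)$. Now \eqref{eq:conc} gives \eqref{eq:induction}.

For large $N$ we have $\Lambda M\le e^{4\rho N}$. Taking $k=K$ and using \eqref{eq:param},
\[
\log Z(X)\le\theta v+4K\rho N+(K+1)\theta^2N/2=\theta(v+\delta N/2).
\]
Jensen's inequality gives the first bound in \eqref{eq:hard}. Markov's inequality gives the second, since $\gamma\le\theta\delta/2$.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{th:main}]
Take $\sigma\le\rho$ small enough for Lemma~\ref{lem:partition}, and use that lemma to choose every splitting. As $K\delta/3\ge1$, the cells of generation $K$ are singletons. Each $\T_\omega$ is a search tree with at most $2^{\delta N}$ probes per node. Let $\T$ be one of largest value and apply Proposition~\ref{prop:scheme}.
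\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:commit} and~\ref{lem:partition}}\label{sec:proofs}

We begin with two elementary facts about vectors correlated with a common direction.

\begin{lemma}\label{lem:elementary}
Let $u$ and $(r_x)_{x\in D}$ lie in the unit ball, and let $\eta\in(0,1]$.
\begin{enumerate}
\item If $x,y$ are iid random states and $\ip u{r_x}\ge\eta$ almost surely, then $\P(\ip{r_x}{r_y}\ge\eta^2/2)\ge\eta^2/2$.
\item The set $\{x:|\ip u{r_x}|\ge\sqrt{2\eta}\}$ is covered by at most $2/\eta$ sets $\Gamma_\eta(z)$ with $z\in D$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion holds because $\ip{r_x}{r_y}\le1$ and $\E\ip{r_x}{r_y}=|\E r_x|^2\ge\eta^2$. For the second, let $B=\{x:\ip u{r_x}\ge\sqrt{2\eta}\}$. Choose a maximal subset $\{z_1,\ldots,z_k\}\subset B$ no two distinct elements of which are $\eta$-correlated. Then $2\eta k^2\le|\sum_jr_{z_j}|^2\le k+\eta k^2$, so $k\le1/\eta$. The sets $\Gamma_\eta(z_j)$ cover $B$, by maximality and because $|r_{z_j}|^2\ge\eta$. Repeat with $-u$.
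\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:commit}]
Fix an algorithm and write $Z^*=\max_CZ(X|_C)$. By Gram--Schmidt we may assume that the queries $u_i$ are orthogonal and that each is a unit vector or zero. Let $\xi_i=\ip g{u_i}$, and let $\F_i$ be generated by the seed and $\xi_1,\ldots,\xi_i$. Let $\Pi_i$ be the projection onto the orthogonal complement of $u_1,\ldots,u_{i-1}$. By induction on $i$, conditionally on $\F_{i-1}$ the vector $\Pi_ig$ is standard Gaussian in the range of $\Pi_i$. For $1\le i\le Q+1$ set
\[
X_i(x)=m(x)+\sqrt N\,\ip{\Pi_ig}{r_x},\qquad R_i=\exp\Big(\frac1Q\sum_{l<i}|\xi_l|\Big).
\]
The variable $R_i$ is $\F_{i-1}$-measurable. By convexity $\E R_i\le\E e^{|\xi|}<4$, where $\xi$ is standard Gaussian.

Let $\tau(x)$ be the first $i\le Q$ with $|\ip{u_i}{r_x}|\ge\sqrt{2\eta}$, and let $\tau(x)=Q+1$ if there is none. Since $\sqrt{2\eta N}\le1/Q$ and $\theta\le1$,
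\begin{equation}\label{eq:first}
e^{\theta X(\hat x)}\le\sum_{i=1}^{Q+1}R_i\,e^{\theta X_i(\hat x)}\,\Ind_{\tau(\hat x)=i}.
\end{equation}
For the last term, $\hat x$ is $\F_Q$-measurable, so
\[
\E\big[e^{\theta X_{Q+1}(\hat x)}\,\big|\,\F_Q\big]\le\max_xe^{\theta m(x)+\theta^2N|r_x|^2/2}=\max_x\E e^{\theta X(x)}\le Z^*.
\]

Now let $i\le Q$ and condition on $\F_{i-1}$, which determines $u_i$. By Lemma~\ref{lem:elementary}, the states with $\tau(x)=i$ lie in an $\F_{i-1}$-measurable list of at most $2M/\eta$ members of $\mathcal C$. We claim that for each $C$ in the list,
\begin{equation}\label{eq:restart}
\E\big[e^{\theta X_i(\hat x)}\Ind_{\hat x\in C}\,\big|\,\F_{i-1}\big]\le Z(X|_C).
\end{equation}
Freeze the seed and the first $i-1$ answers, and run the rest of the algorithm on an independent copy $g'$ of $g$. If the output is not in $C$, replace it by a fixed element of $C$. This is an algorithm for $X|_C$ with at most $Q$ queries. All its queries lie in the range of $\Pi_i$, so its output $x'$ is independent of $g'-\Pi_ig'$. Averaging over that component, Jensen's inequality gives
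\[
Z(X|_C)\ge\E e^{\theta m(x')+\theta\sqrt N\ip{g'}{r_{x'}}}\ge\E e^{\theta m(x')+\theta\sqrt N\ip{\Pi_ig'}{r_{x'}}}.
\]
The last expression is at least the left side of \eqref{eq:restart}, which proves the claim. Taking expectations in \eqref{eq:first}, we get $\E e^{\theta X(\hat x)}\le4(1+2QM/\eta)Z^*\le(12QM/\eta)Z^*$.
\end{proof}

For Lemma~\ref{lem:partition} we need some terminology. Fix vectors $(r_x)_{x\in D}$ in the unit ball and a number $\zeta>0$. A \emph{hash} is a pair $(h,f)$ of maps from $D$ to a set of labels, such that every nonempty fibre of $f$ is a singleton or is contained in some $\Gamma_\zeta(z)$. It \emph{catches} the pair $(z,x)$ if $h(z)=f(x)$. For a probability measure $P$ on $D\times D$, let $c(P)$ be the largest $P$-mass caught by a hash. Let $\kappa(P)$ be the least $\kappa$ such that $P\le\kappa\,a\otimes b$ for some probability measures $a,b$ on $D$. Thus $1\le\kappa(P)\le|D|^2$.

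\begin{lemma}\label{lem:dichotomy}
Let $\zeta\le\eta\le1$ and $R\ge1$, and let $P$ be supported on $\eta$-correlated pairs. Then either $c(P)\ge\eta^2/(8R)$, or there is a probability measure $P'$, supported on $(\eta^2/2)$-correlated pairs, with
\[
\kappa(P')\le\frac{128}{R\eta^2}\,\kappa(P)\qquad\text{and}\qquad c(P)\ge\frac{\eta^2}8\,c(P').
\]
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(P)$ and $P\le\kappa\,a\otimes b_0$. Let $p$ be the first marginal of $P$, and let $b$ be the average of $b_0$ and the second marginal. Call $z$ \emph{good} if $p(z)>0$ and $p(z)\ge a(z)/2$. The good states have $p$-mass at least $1/2$. Put $\ell(z,x)=P(z,x)/(p(z)b(x))$ if $z$ is good and $P(z,x)>0$, and $\ell(z,x)=0$ otherwise. Then
\begin{equation}\label{eq:ell}
\ell(z,x)\le4\kappa,\qquad\sum_zp(z)\ell(z,x)\le2.
\end{equation}
Consider the measure
\[
\nu(x,y)=\sum_{z\text{ good}}p(z)P(x\,|\,z)P(y\,|\,z)=b(x)b(y)\sum_zp(z)\ell(z,x)\ell(z,y).
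\]
By Lemma~\ref{lem:elementary} with $u=r_z$, the $(\eta^2/2)$-correlated pairs have $\nu$-mass at least $\eta^2/4$. Also, every hash $(h,f)$ satisfies
\begin{equation}\label{eq:pullback}
\nu\{(x,y):h(x)=f(y)\}\le\sum_zp(z)\max_jP\big(f(y)=j\,\big|\,z\big)\le c(P).
\end{equation}
The first inequality holds because $x$ and $y$ are independent given $z$. For the second, send each $z$ to its most likely label.

We now build a random $f$. Let $z_1,z_2,\ldots$ have law $p$, and let $s_1,s_2,\ldots$ be uniform on $[0,4\kappa]$, all independent. Let $f(x)$ be the first $i$ with $s_i<\ell(z_i,x)$. If there is no such $i$, give $x$ a label of its own. The fibre of $i$ lies in $\Gamma_\eta(z_i)\subset\Gamma_\zeta(z_i)$, so $(f,f)$ is a hash. Let $J(x,y)=\P(f(x)=f(y))$. If $\nu(x,y)>0$, then looking at the first index that is accepted by either $x$ or $y$ shows that
\[
J(x,y)=\frac{\sum_zp(z)\min(\ell(z,x),\ell(z,y))}{\sum_zp(z)\max(\ell(z,x),\ell(z,y))}.
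\]
By \eqref{eq:ell} the denominator is at most $4$, and $\ell(z,x)\ell(z,y)\le4\kappa\min(\ell(z,x),\ell(z,y))$. Therefore
\begin{equation}\label{eq:density}
\nu(x,y)\le16\kappa\,J(x,y)\,b(x)b(y).
\end{equation}

If $\nu(J\ge1/R)\ge\eta^2/8$, then averaging \eqref{eq:pullback} over the random hash $(f,f)$ gives $c(P)\ge\eta^2/(8R)$. Otherwise the set $B$ of $(\eta^2/2)$-correlated pairs with $J<1/R$ has $\nu(B)\ge\eta^2/8$. Let $P'=\nu|_B/\nu(B)$. The bound on $\kappa(P')$ follows from \eqref{eq:density}, and the bound on $c(P)$ from \eqref{eq:pullback}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
We first choose the probes. Let $\Sigma$ be the average of $r_xr_x^{\mathsf T}$ over $D$, and let $\Sigma'$ be its average over $q=\lfloor2^{\delta N}\rfloor$ independent uniform states. The squared Hilbert--Schmidt norm of $\Sigma-\Sigma'$ has expectation at most $1/q$. Fix a sample for which $\|\Sigma-\Sigma'\|\le q^{-1/2}$, and let $S$ be the set of sampled states. Since $\Sigma'r_z^L=0$,
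\begin{equation}\label{eq:flat}
\frac1{|D|}\sum_{x\in D}\ip{r^L_z}{r^L_x}^2=\ip{r^L_z}{\Sigma r^L_z}\le q^{-1/2}\qquad\text{for all }z\in D.
\end{equation}
From now on all correlations refer to the vectors $r^L$.

Let $n=\lceil8/\rho\rceil$, $\eta_0=\eta$, $\eta_{j+1}=\eta_j^2/2$, and $\zeta=\eta_n\ge(\eta/2)^{2^n}$. If $\sigma$ is small and $N$ is large, then $\zeta\ge2^{-\delta N/13}$. By \eqref{eq:flat}, $|\Gamma_\zeta(z)|\le q^{-1/2}\zeta^{-2}|D|\le2^{-\delta N/3}|D|$. So for every hash $(h,f)$, the fibres of $f$ have the required size.

Let $P$ be supported on $\eta$-correlated pairs, and set $R=128\cdot2^{2N/n}/\zeta$. Apply Lemma~\ref{lem:dichotomy} successively at the levels $\eta_0,\ldots,\eta_{n-1}$, stopping when its first alternative holds. At these levels $\eta_j^2\ge2\zeta$, so each use of the second alternative divides $\kappa$ by at least $2\cdot2^{2N/n}$. Since $1\le\kappa\le2^{2N}$ always, this cannot happen $n$ times. The first alternative therefore occurs, and
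\[
c(P)\ge\frac{(\zeta/4)^n}R\ge2^{-\rho N/2}.
\]
The last inequality holds for small $\sigma$ and large $N$, because $2/n\le\rho/4$.

Apply this repeatedly to the uniform measure on the $\eta$-correlated pairs not yet caught. There are at most $2^{2N}$ pairs, so $\lceil2N2^{\rho N/2}\rceil\le M$ hashes $(h_j,f_j)$ suffice to catch them all. Take the partitions into fibres of the $f_j$, and add copies of the partition into singletons until there are $M$ partitions. Then $\Gamma_\eta(z)\subset\bigcup_jf_j^{-1}(h_j(z))$ for every $z$.
\end{proof}

\section{Exponential hardness for stationary landscapes}\label{sec:stationary}

To prove Theorem~\ref{th:stationary} we replace Lemma~\ref{lem:partition} by a statement that produces cosets.

\begin{lemma}\label{lem:cosets}
Let $\delta,\rho\in(0,1)$. For all sufficiently small $\sigma>0$, and then all sufficiently large $N$, the following holds. Let $V\subset\Gh$ be a subspace. Let $\lambda$ be a measure on $\Gh$ of total mass at most $1$ which gives mass at most $2^{-\delta N}$ to each coset of $V$. Then
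\[
\{x\in V^\perp:\hat\lambda(x)\ge2^{-\sigma N}\}
\]
is covered by at most $2^{\rho N}$ sets $y_j+W_j^\perp$, where $y_j\in V^\perp$, $W_j\supset V$ and $\dim W_j\ge\dim V+\delta N/2$.
\end{lemma}

\begin{proof}[Proof of the second part of Theorem~\ref{th:stationary}]
Use the parameters \eqref{eq:param}, with $\sigma\le\rho$ small enough for Lemma~\ref{lem:cosets}. We build a scheme all of whose cells are cosets. At a coset $D$ of $V^\perp$, reveal those $g_\chi$ with $\chi\in\Vis_\delta(V)$ that are not yet revealed. The residual vectors then have inner products $\hat\lambda(x+z)$, where $\lambda$ is the restriction of $\mu$ to the complement of $\Vis_\delta(V)$. Hence
\[
\Gamma_\eta(z)=z+\{x\in V^\perp:\hat\lambda(x)\ge\eta\},\qquad z\in D.
\]
Take the subspaces $W_j$ from Lemma~\ref{lem:cosets}, and add copies of $\Gh$ until there are $M$ of them. The partitions of $D$ into cosets of $W_j^\perp$ form a splitting.

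In each generation the subspace either becomes $\Gh$ or gains at least $\delta N/2$ dimensions. The cells of generation $K$ are thus singletons. The $W_j$ depend on $V$ and not on the coset $D$. Each $\T_\omega$ is therefore the coset tree of a single chain $\mathbf V$, and its value is $F_\delta(\mathbf V)$. Proposition~\ref{prop:scheme} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cosets}}

We use two results about nonempty subsets of $\mathbb F_2^n$. Let $T\ge2$.
\begin{itemize}
\item \emph{Balog--Szemer\'edi--Gowers theorem} (see \cite[Section 2.5]{TV}). There is an absolute constant $C_0$ with the following property. If $|B|\le T|A|$, and $x+y\in B$ for at least a fraction $1/T$ of the pairs $(x,y)\in A^2$, then some $A'\subset A$ has $|A'|\ge T^{-C_0}|A|$ and $|A'+A'|\le T^{C_0}|A'|$.
\item \emph{Polynomial Freiman--Ruzsa theorem} (Gowers, Green, Manners and Tao \cite[Theorem 1.2]{GGMT}). If $|A'+A'|\le T|A'|$, then $A'$ is covered by at most $2T^{12}$ cosets of a subgroup $H$ with $|H|\le|A'|$.
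\end{itemize}
Together they give an absolute constant $C$ such that, under the hypotheses of the first theorem, some coset $y+H$ satisfies
\begin{equation}\label{eq:PFR}
|H|\le|A|\qquad\text{and}\qquad|A\cap(y+H)|\ge T^{-C}|A|.
\end{equation}
The polynomial dependence matters, since our $T$ is exponential in $N$.

\begin{lemma}\label{lem:spectrum}
Let $s,\rho\in(0,1)$. There is $\sigma>0$ such that the following holds for large $N$. Let $\pi$ be a probability measure on an $\mathbb F_2$-vector space $U$ of dimension at most $N$. Suppose that $\pi(B)\le(|B|/|U|)^s$ for every affine subspace $B\subset U$. Then $|\hat\pi(x)|\ge2^{-\sigma N}$ for at most $2^{\rho N}$ elements $x$ of the dual of $U$.
\end{lemma}

\begin{proof}
Let $\eta_0=2^{-\sigma N}$, $\eta_{j+1}=\eta_j^2/2$ and $A_j=\{x:|\hat\pi(x)|\ge\eta_j\}$. These sets increase and contain $0$. Given an integer $n$, there is thus $j<n$ with $|A_{j+1}|\le2^{N/n}|A_j|$.

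The unit vectors $r_x=(\sqrt{\pi(\chi)}\chi(x))_{\chi\in U}$ have inner products $\hat\pi(x+y)$. Apply Lemma~\ref{lem:elementary} to $u=r_0$ and the vectors $\operatorname{sign}(\hat\pi(x))r_x$, $x\in A_j$. It shows that $x+y\in A_{j+1}$ for at least a fraction $\eta_{j+1}$ of the pairs in $A_j^2$. So \eqref{eq:PFR} holds with $A=A_j$ and $T=2^{N/n}/\eta_n$. By Parseval's identity on $H$,
\[
T^{-C-2}\le\frac1{|H|}\sum_{x\in y+H}\hat\pi(x)^2=\sum_{B\in U/H^\perp}\Big(\sum_{\chi\in B}\pi(\chi)\chi(y)\Big)^2\le\max_{B\in U/H^\perp}\pi(B)\le|H|^{-s}.
\]
Hence $|A_0|\le|A_j|\le T^C|H|\le T^{(2C+2)/s}$. This is at most $2^{\rho N}$ for large $N$, if we first take $n$ large and then $\sigma$ small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cosets}]
Push $\lambda$ forward to $\Gh/V$, whose dual is $V^\perp$. Its atoms there have mass at most $2^{-\delta N}$. Let $\eta=2^{-\sigma N}$ and $s=\min(\delta,\rho)/4$.

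We remove pieces from $\lambda$ one at a time. While the remaining measure $\lambda'$ has mass greater than $\eta/2$, choose an affine subspace $B_j$ maximizing $\lambda'(B)|B|^{-s}$, and remove $\lambda'|_{B_j}$. Comparison with the whole space shows that the removed mass $m_j$ is at least $2^{-sN}\eta/2$. So there are at most $2^{sN+1}/\eta$ pieces. Moreover $|B_j|\ge m_j2^{\delta N}\ge2^{\delta N/2}$ for small $\sigma$ and large $N$.

Let $U_j$ be the linear subspace parallel to $B_j$. Let $\pi_j$ be the $j$-th piece, normalized and translated to $U_j$. By the choice of $B_j$, it satisfies the hypothesis of Lemma~\ref{lem:spectrum}. If $\hat\lambda(x)\ge\eta$, then $\sum_jm_j|\hat\pi_j(x)|\ge\eta/2$, and so $|\hat\pi_j(x)|\ge\eta/2$ for some $j$. For small $\sigma$, Lemma~\ref{lem:spectrum} with $\rho/2$ in place of $\rho$ confines such $x$ to $2^{\rho N/2}$ cosets of $U_j^\perp$. The total number of cosets is at most $2^{\rho N/2}2^{sN+1}/\eta\le2^{\rho N}$. The preimages of the $U_j$ in $\Gh$ are the required subspaces.
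\end{proof}

\section{The explicit formula for tame landscapes}\label{sec:tame}

For subspaces $V\subset V'$, let
\[
w(V,V')=\E\max_{x\in V^\perp}X^{V'\setminus V}(x).
\]
By stationarity, $V^\perp$ may be replaced here by any of its cosets. Let $\varphi(V,V')$ be the maximum of $\sum_kt(V_{k-1},V_k)\sqrt{a(V_{k-1},V_k)}$ over chains from $V$ to $V'$ with balanced steps. Both quantities are zero when $V=V'$, and we also set $t(V,V)=0$.

\begin{lemma}\label{lem:block}
We always have $w(V,V')\le\sqrt{2\log2}\,N\varphi(V,V')$. For a tame sequence, the two sides differ by $o(N)$, uniformly in $V\subset V'$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:tame}]
The ground state formula is the case $V=\{0\}$, $V'=\Gh$ of the lemma.

For the lower bound on $x_*$, take a chain attaining $\Phi_\delta(\mu_N)$. Merge consecutive steps to get a chain $(V_k)$ with at most $1/\delta+1$ steps, each of length at most $2\delta$. Having chosen a coset of $V_{k-1}^\perp$, query the average of $X$ over each coset of $V_k^\perp$ inside it, and move to the one with the largest average. These averages are the values of $X^{V_k}$, so this choice maximizes $X^{V_k\setminus V_{k-1}}$, which is independent of the earlier choices. Hence
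\[
\E X(\hat x)=\sum_kw(V_{k-1},V_k)\ge\sqrt{2\log2}\,N\Phi_\delta(\mu_N)-o(N).
\]
The algorithm makes at most $2^{3\delta N}$ queries for large $N$. Letting $\delta\downarrow0$ gives the lower bound.

For the upper bound, fix $\tau,\eps\in(0,1)$, let $n=\lfloor1/\tau\rfloor+1$, and choose $\delta\le\eps$ as in the definition of tameness. Let $\mathbf V$ be a chain as in Theorem~\ref{th:stationary}. Group the indices $0\le k<K$ according to the value of $\lfloor\dim V_k/(\tau N)\rfloor$. There are at most $n$ groups. In group $j$, let $A_j$ and $B_j$ be the first and last subspaces, and let $T_j$ be the union of the sets $S_{k+1}$. Then $T_j\subset\Vis_\delta(B_j)$. In \eqref{eq:F}, the coset of $A_j^\perp$ is chosen before any frequency of $T_j$ is revealed. Therefore
\[
F_\delta(\mathbf V)\le\sum_j\E\max_{A_j^\perp}X^{T_j}.
\]
Apply tameness to each $B_j$ and add up the resulting subspaces. We obtain $E$ with $\dim E\le n\eps N$ and $\mu(T_j\setminus(B_j+E))\le\eps$ for all $j$.

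Deleting frequencies of mass at most $\eps$ lowers an expected maximum by at most $N\sqrt{2\eps}$. Adding frequencies cannot lower it, by Jensen's inequality. Also, $A_j^\perp$ is a union of at most $2^{n\eps N}$ cosets of $(A_j+E)^\perp$. Using \eqref{eq:conc} for the second inequality, we get
\[
\E\max_{A_j^\perp}X^{T_j}\le\E\max_{A_j^\perp}X^{B_j+E}+N\sqrt{2\eps}\le w(A_j+E,B_j+E)+2N\sqrt{2n\eps}.
\]
The steps from $A_j+E$ to $B_j+E$ follow one another and have length at most $\tau$. Refine each by a chain attaining $\varphi$, and fill the gaps with steps of dimension one. This shows that $\sum_j\varphi(A_j+E,B_j+E)\le\Phi_\tau(\mu_N)$. By Lemma~\ref{lem:block} and Theorem~\ref{th:stationary},
\[
x_*\le\sqrt{2\log2}\,\limsup_{N\to\infty}\Phi_\tau(\mu_N)+2n\sqrt{2n\eps}+\eps.
\]
Let $\eps\downarrow0$ and then $\tau\downarrow0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}

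The lower bound rests on a truncated second moment estimate. Lemma~\ref{lem:cosets} tells us which truncations to make.

\begin{lemma}\label{lem:moment}
Fix a tame sequence and a number $a>0$. Uniformly over $V\subsetneq V'$ such that $a(V,W)\le a$ for all $V\subsetneq W\subset V'$,
\[
w(V,V')\ge N\mu(V'\setminus V)\sqrt{(2\log2)/a}-o(N).
\]
\end{lemma}

\begin{proof}
Let $S=V'\setminus V$ and $\beta=\sqrt{(2\log2)/a}$. Fix $\eps\in(0,1)$ and take $\delta\in(0,1)$ from the definition of tameness. Let $\rho$ be small, take $\sigma\le\rho$ from Lemma~\ref{lem:cosets}, and put $\eta=2^{-\sigma N}$.

We grow a rooted family of cosets, starting from $V^\perp$. Suppose that a coset $D_i$ of $W_i^\perp$ is in the family. Let $T_i=S\cap\Vis_\delta(W_i)$, and let $\lambda_i$ be the restriction of $\mu$ to $S\setminus T_i$. Apply the second part of Lemma~\ref{lem:elementary} to the vectors $r_x=(\sqrt{\lambda_i(\chi)}\chi(x))_\chi$, $x\in D_i$, with $u=r_0$. Then apply Lemma~\ref{lem:cosets} to each resulting set $\Gamma_\eta(z)$. This covers $\{x\in D_i:|\hat\lambda_i(x)|\ge\sqrt{2\eta}\}$ by at most $2^{\rho N+1}/\eta$ cosets, each of codimension at least $\delta N/2$ in $D_i$. These are the children of $D_i$.

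There are at most $2/\delta$ generations below the root. For small $\rho$ and large $N$, the family thus has $I\le e^{\eps^2N/4}$ members. Following children as long as necessary, we see that every $z\in V^\perp$ lies in some $D_i$ with $|\hat\lambda_i(z)|<\sqrt{2\eta}\le\eps$. Tameness, and the hypothesis applied to $(W_i+E)\cap V'$, give
\begin{equation}\label{eq:mass}
\mu(T_i)\le a\,(t(V,W_i)+\eps)+\eps.
\end{equation}

Let $\mathcal G_x$ be the event that $X^S(x)\ge(\beta\mu(S)-\eps)N$ and that $X^{T_i}(x)\le(\beta\mu(T_i)+\eps)N$ for all $i$. Set
\[
\Xi_x=e^{\beta X^S(x)-\beta^2N\mu(S)/2}\,\Ind_{\mathcal G_x},\qquad\Xi=\frac1{|V^\perp|}\sum_{x\in V^\perp}\Xi_x.
\]
Under the exponential tilt, $X^T(x)$ has mean $\beta N\mu(T)$ and variance at most $N$ for each $T\subset S$. Hence $\E\Xi\ge1-(I+1)e^{-\eps^2N/2}\ge1/2$.

Suppose that $x+y\in D_i$ and $|\hat\lambda_i(x+y)|\le\eps$. Then $X^S(x)+X^{S\setminus T_i}(y)$ has variance at most $N(2\mu(S)-\mu(T_i)+2\eps)$. Using the upper bound on $X^{T_i}(y)$, and then \eqref{eq:mass}, we get
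\[
\E[\Xi_x\Xi_y]\le\exp\big(\beta^2N\mu(T_i)/2+(\beta+\beta^2)\eps N\big)\le2^{Nt(V,W_i)}e^{C_a\eps N},
\]
where $C_a$ depends only on $a$. The fraction of pairs with $x+y\in D_i$ is $2^{-Nt(V,W_i)}$. Summing over $i$ gives $\E\Xi^2\le e^{(C_a+1)\eps N}$, and so $\P(\Xi>0)\ge e^{-(C_a+1)\eps N}/4$. On this event the maximum of $X^S$ over $V^\perp$ is at least $(\beta\mu(S)-\eps)N$. Gaussian concentration now yields
\[
w(V,V')\ge\big(\beta\mu(S)-\eps-\sqrt{2(C_a+1)\eps}-o(1)\big)N.
\]
As $\eps$ was arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $W_0=V$. Until $V'$ is reached, let $W_k$ maximize $a(W_{k-1},W)$ over $W_{k-1}\subsetneq W\subset V'$. Write $s_k$ and $b_k$ for the lengths and slopes of this chain. Its steps are balanced. Also $b_{k+1}\le b_k$, since otherwise $W_{k+1}$ would have been a better choice than $W_k$. We first show that
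\begin{equation}\label{eq:HN}
\varphi(V,V')=\sum_ks_k\sqrt{b_k}.
\end{equation}

Let $(V_k)$ be another balanced chain from $V$ to $V'$, with lengths $t_k$ and slopes $a_k$. For a subspace $V\subset U\subset V'$, set $d_k=t(U\cap V_{k-1},U\cap V_k)\le t_k$. Balance, applied to $(U\cap V_k)+V_{k-1}$, gives $\mu((U\cap V_k)\setminus V_{k-1})\le a_kd_k$. Hence for $y>0$,
\[
\mu(U\setminus V)-y\,t(V,U)\le\sum_k(a_k-y)d_k\le\sum_k(a_k-y)_+t_k.
\]
For a suitable $U=W_l$ the left side equals $\sum_k(b_k-y)_+s_k$. Since $\sum_kb_ks_k=\sum_ka_kt_k$, it follows that $\sum_ks_k\min(b_k,y)\ge\sum_kt_k\min(a_k,y)$. Integrating against $y^{-3/2}dy/4$ gives $\sum_ks_k\sqrt{b_k}\ge\sum_kt_k\sqrt{a_k}$. This proves \eqref{eq:HN}.

For the upper bound on $w$, let $n$ be the number of positive slopes; we may assume $n\ge1$. For $k\le n$ put
\[
\beta_k=\sqrt{\frac{2\log2}{b_k}},\qquad M_k=\max_{x\in W_k^\perp}X^{W_n\setminus W_k}(x),\qquad\Psi_k(\beta)=\frac1\beta\log\E e^{\beta M_k}.
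\]
The variable $M_{k-1}$ is a maximum of $2^{Ns_k}$ terms, one for each coset of $W_k^\perp$ in $W_{k-1}^\perp$. Each term is the sum of a centred Gaussian of variance $Ns_kb_k$ and an independent variable distributed as $M_k$. Bounding the maximum of the exponentials by their sum,
\[
\Psi_{k-1}(\beta_k)\le Ns_k\sqrt{2b_k\log2}+\Psi_k(\beta_k).
\]
Each $\Psi_k$ is nondecreasing, the $\beta_k$ are nondecreasing, and $\Psi_n=0$. Iterating gives $w(V,V')=\E M_0\le\Psi_0(\beta_1)\le\sqrt{2\log2}\,N\sum_ks_k\sqrt{b_k}$.

For the lower bound, note that $w(A,C)\ge w(A,B)+w(B,C)$ whenever $A\subset B\subset C$. Indeed, one may first choose the coset of $B^\perp$ that maximizes $X^{B\setminus A}$, and then maximize the independent process $X^{C\setminus B}$ on it. Fix $\eps\in(0,1)$. The steps with $b_k\le\eps$ contribute at most $\sqrt\eps$ to \eqref{eq:HN}, and so do those with $b_k>1/\eps$.

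Cover $(\eps,1/\eps]$ by finitely many disjoint intervals $(a/(1+\eps),a]$. The steps whose slopes lie in one such interval are consecutive. By the choice of the $W_k$, their union satisfies the hypothesis of Lemma~\ref{lem:moment}. Moreover $s_kb_k/\sqrt a\ge s_k\sqrt{b_k/(1+\eps)}$ for each of them. Since $w$ is nonnegative and superadditive,
\[
w(V,V')\ge N\sqrt{\frac{2\log2}{1+\eps}}\ \big(\varphi(V,V')-2\sqrt\eps\big)-o(N).
\]
Finally $\varphi\le1$ by the Cauchy--Schwarz inequality, so letting $\eps\downarrow0$ gives the uniform estimate.
\end{proof}

\section{Open questions}\label{sec:open}

\begin{enumerate}
\item Because of the repeated squaring in Lemma~\ref{lem:partition}, our $\gamma$ is exponentially small in a power of $1/\delta$. Can it be taken polynomial in $\delta$? Is there a version of Theorem~\ref{th:main} for polynomial budgets, with trees whose height grows with $N$?
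\item Given a short description of a tame spectral measure, when can a nearly optimal chain in Theorem~\ref{th:tame} be found efficiently?
\item Is the threshold for approximately sampling the Gibbs measure, in the sense of \cite[Section~5]{ABM}, also attained by a randomized descent of a fixed tree in every landscape?
\item Theorem~\ref{th:main} applies to stationary processes on cyclic groups of order about $2^N$, which may have no nontrivial subgroups. Can the cells there be taken to be pieces of Bohr sets?
\end{enumerate}

\appendix

\section{Examples of tame landscapes}\label{sec:app}

If $\mu$ is uniform on a subspace $U$, then $X$ is a table of independent Gaussians indexed by the cosets of $U^\perp$. Mixtures of such measures correspond to sums of independent tables.

\begin{lemma}\label{lem:tame}
Fix $n$. Suppose that for each $N$ there are $n$ chains of subspaces of $\Gh$, each starting at $\{0\}$, such that $\mu_N$ is a mixture of uniform measures on sums of members of these chains. Then $(\mu_N)$ is tame.
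\end{lemma}

\begin{proof}
Let $\delta=\eps/(2n)$, and let $S$ be a union of at most $2^{\delta N}$ cosets of $V$. In each chain, take the largest member whose image in $\Gh/V$ has dimension at most $2\delta N$. These $n$ subspaces lie in some $V+E$ with $\dim E\le\eps N$. Any subspace in the mixture that is not contained in $V+E$ has an image of dimension greater than $2\delta N$. Its uniform measure then gives $S$ mass at most $2^{-\delta N}$.
\end{proof}

The CREM is the case of a single chain of coordinate subspaces. In the models of \cite{BK}, there is one chain for each block of coordinates.

The \emph{adjacent NK model} is $X(x)=\sum_{i=1}^NY_i(x_i,\ldots,x_{i+\ell-1})$, where indices are taken modulo $N$ and the $Y_i$ are independent tables of standard Gaussians. When $\ell/N\to\alpha\in(0,1)$, its expected maximum is $(\sqrt{2\log2}+o(1))N$ for the window lengths considered in \cite[Theorem 1.1]{CT}, whatever the value of $\alpha$. The hardness threshold does depend on $\alpha$.

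\begin{proposition}
If $\ell/N\to\alpha\in(0,1)$, then the adjacent NK model has $x_*=(1-\alpha)\sqrt{2\log2}$.
\end{proposition}

\begin{proof}
The spectral measure is the average of the uniform measures on the coordinate subspaces $U_1,\ldots,U_N$ of the windows. Mark a bounded number of sites so that every window contains a mark. The arcs starting at a given mark form a chain, and so do the arcs ending there. Each window is a union of two such arcs, so Lemma~\ref{lem:tame} gives tameness. It remains to estimate $\Phi_\delta$ for small $\delta$.

If $\dim V\le(\alpha-\delta)N$, then $\mu(V)=o(1)$. Suppose that $\dim V\le(1-\delta)N$, and consider the $U_i$ whose images in $\Gh/V$ have dimension at most $\sqrt N$. As in Lemma~\ref{lem:tame}, their sum has dimension at most $\dim V+O(\sqrt N)<N$. These windows therefore all miss some site, and there are at most $N-\ell$ of them. Hence $\mu(V)\le1-\alpha+o(1)$.

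Now take a chain with steps of length at most $\delta$. Split its steps into three classes, according to whether they end at dimension at most $(\alpha-\delta)N$, above $(1-\delta)N$, or in between. The Cauchy--Schwarz inequality in each class gives
\[
\Phi_\delta(\mu_N)\le\sqrt{2\delta}+\sqrt{(1-\alpha+\delta)(1-\alpha)}+o(1).
\]

Conversely, let $V_j$ be the span of the first $j$ coordinates, and let $\ell<j\le(1-\delta)N$. The uniform measure of a window that does not wrap around, contains $j$ and ends at $j+i$ gives mass $2^{-i-1}$ to $V_j\setminus V_{j-1}$. That of a window which wraps around gives it mass at most $2^{-\delta N}$. So $\mu(V_j\setminus V_{j-1})=(1+o(1))/N$, uniformly in $j$.

Let $\ell\le k<k'\le(1-\delta)N$. A subspace $W$ between $V_k$ and $V_{k'}$ meets exactly $\dim W-k$ of the layers $V_j\setminus V_{j-1}$ with $j>k$. Thus all slopes in \eqref{eq:HN} are at most $1+o(1)$, and
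\[
\varphi(V_k,V_{k'})\ge(1-o(1))\,\mu(V_{k'}\setminus V_k)=(1-o(1))\frac{k'-k}N.
\]
Cutting the range into blocks of length at most $\delta$ gives $\Phi_\delta(\mu_N)\ge1-\alpha-\delta-o(1)$. Theorem~\ref{th:tame} completes the proof.
\end{proof}

\end{document}
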